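\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cost}{\tilde{\mathcal{C}}}
\newcommand{\Vb}{\bar{\mathcal{V}}}
\newcommand{\MSE}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uK}{\underline{K}}

\title{A Short Proof of the Cost and Accuracy Guarantees for Optimized Multi-Level Monte Carlo Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-Level Monte Carlo (MLMC) estimators of nested expectations are tuned using approximations of their bias and variance. Boumezoued, Cherchali, Lemaire, Pag\`es and Truc proposed a numerically optimized tuning. Their main theorem states that it never costs more than the closed-form tuning and that it asymptotically reaches the prescribed precision. We give a short, self-contained proof based on one Cauchy-Schwarz inequality and one polynomial factorization. For the weighted estimator, the proof shows that the precision is reached exactly, and not only in the limit, once it is small enough. One boundary configuration has to be excluded, and we show by an example that the original statement is false there.
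\end{abstract}

\section{Introduction}

Let $X$ and $U$ be independent random vectors on a probability space $(\Omega,\mathcal{F},\mathbb{P})$, with $X$ absolutely continuous, and let $F$ be a real Borel function such that $F(X,U)$ is square integrable. Given a measurable $f:\mathbb{R}\to\mathbb{R}$, the quantity of interest is
\[
I:=\E[f(L)],\qquad L:=\E[F(X,U)\mid X].
\]
In risk management $L$ is a future loss and $f$ is often an indicator function. As $L$ can rarely be simulated, it is replaced by an inner average.

\begin{definition}
Let $(U_k)_{k\ge1}$ be i.i.d.\ copies of $U$, independent of $X$. For $N\in\N=\{1,2,\dots\}$, set
\[
Y_N:=f\Big(\frac1N\sum_{k=1}^N F(X,U_k)\Big).
\]
We take $f(L)$ and all $Y_N$ to be square integrable. One sample of $Y_N$ costs $\tau+N$, where $\tau\ge0$ is the cost of drawing $X$.
\end{definition}

Gordy-Juneja \cite{GJ} analyzed the estimator that averages copies of a single $Y_N$. The MLMC method of Giles \cite{Giles} combines several values of $N$. Its weighted version, the Multi-level Richardson-Romberg (ML2R) estimator of Lemaire-Pag\`es \cite{LP}, also cancels the successive terms of the bias. For both estimators, Lemaire-Pag\`es give closed-form parameters $\theta_\eps$ aiming at a root mean squared error $\eps$ (see also Giorgi et al.\ \cite{GLP}).

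Boumezoued et al.\ \cite{BCLPT} replace $\theta_\eps$ by parameters $\theta^*_\eps$ that take $\tau$ into account and come from a numerical minimization. Their main result (\cite{BCLPT}, Theorem 5) states that $\theta^*_\eps$ costs no more than $\theta_\eps$ and has mean squared error at most $(1+o(1))\eps^2$. Its proof, the only one we know of, retraces the successive optimizations of the parameters and uses three lemmas from an appendix. It quotes from \cite{LP} the hardest step, a control of the ML2R bias that is uniform in the number of levels. In \cite{LP,GLP} the weights are handled through the closed form given by Cramer's rule.

In this paper we prove the theorem directly from the definitions, quoting none of these results. The cost comparison reduces to a single inequality. The uniform control of the bias follows by evaluating the generating polynomial of the weights at one point, so that the Vandermonde system defining them is never solved. Both tools are classical. The Cauchy-Schwarz inequality underlies the sample allocation in \cite{Giles,LP}, and the generating polynomial is standard in deterministic Richardson extrapolation (see Sidi \cite{Sidi}, Chapter 1). Our contribution is the short argument that they yield here, together with a correction to the statement.

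The correction concerns only the accuracy of the ML2R estimator, in the configuration (\ref{eq:exception}) below. This configuration requires, among other things, a tuning constant $\tilde c\le1$ and a single inner sample on the first level. It does not arise in the experiments of \cite{BCLPT}, where $\tilde c=2$. Theorem \ref{thm:main} proves the statement of \cite{BCLPT} in every other case, under the original hypotheses. Proposition \ref{prop:counter} shows that the statement can fail in this one.

\section{Multi-level estimators and their weights}

This section introduces the two estimators and the standing assumptions. It then establishes the only estimate on the weights that we need.

\subsection{Estimators and assumptions}

\begin{assumption}[Weak error]
Let $\alpha>0$. Condition $(\mathrm{WE}_{\alpha,R})$ means that
\begin{equation}\label{eq:WE}
\E[Y_N]=I+\sum_{r=1}^R\frac{c_r}{N^{\alpha r}}+\frac{\eta_R(N)}{N^{\alpha R}}\quad(N\in\N),
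\qquad \lim_{N\to\infty}\eta_R(N)=0 .
\end{equation}
Condition $(\mathrm{WE}_{\alpha})$ means that this is true for every $R$, with one sequence $(c_r)$. We then fix a constant $\tilde c>\tilde c_\infty:=\limsup_r|c_r|^{1/r}$.
\end{assumption}

Put $\rho:=2^{-\alpha}$. For $R\in\N$, the ML2R weights $w_1,\dots,w_R$ are the solution of
\begin{equation}\label{eq:vdm}
\sum_{j=1}^Rw_j=1,\qquad \sum_{j=1}^Rw_j\,\rho^{\,r(j-1)}=0\quad(1\le r\le R-1).
\end{equation}
For the standard MLMC estimator, take instead $(w_1,\dots,w_R)=(0,\dots,0,1)$. In both cases let $A_r:=w_r+\dots+w_R$, so that $A_1=1$. The dependence of $w_j$ and $A_r$ on $R$ is left implicit.

\begin{definition}
For each $N$, let $\Delta Y_{2N}$ be a square-integrable variable with mean $\E[Y_{2N}-Y_N]$ and cost $\tau+2N$. A parameter $\theta=(J,q,K,R)$ consists of a real $J>0$, two integers $K,R\ge1$ and a probability vector $(q_1,\dots,q_R)$. With $K_r:=K2^{r-1}$, $n_r:=Jq_r$ and $J_r:=\lceil n_r\rceil$, the estimator is
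\[
\hat I_\theta:=\frac1{J_1}\sum_{i=1}^{J_1}Y^i_{K_1}+\sum_{r=2}^R\frac{A_r}{J_r}\sum_{i=1}^{J_r}\Delta Y^i_{K_r},
\]
where all the copies are independent. Its approximate cost, mean squared error and bias are
\[
\Cost_\tau(\theta):=\sum_{r=1}^Rn_r(\tau+K_r),\qquad
\MSE(\theta):=\E[(\hat I_\theta-I)^2],\qquad
\mu(K,R):=\E[\hat I_\theta]-I=\sum_{j=1}^Rw_j\big(\E[Y_{K_j}]-I\big).
\]
A level with $A_r=0$ is not simulated and is left out of the sums over $r$. All other levels have $q_r>0$.
\end{definition}

In \cite{BCLPT} the parameter $K$ is real but acts only through $\lceil K\rceil$, so nothing is lost by taking it to be an integer.

\begin{assumption}[Variance decay]
Let $\beta>0$. Condition $(\mathrm{Var}_\beta)$ means that there are $\bar\sigma,V_1>0$ with $\Var[Y_N]\le\bar\sigma^2$ and $\Var[\Delta Y_{2N}]\le V_1(2N)^{-\beta}$ for all $N$.
\end{assumption}

Set $s_1:=\bar\sigma$ and $s_r=s_r(K,R):=|A_r|\sqrt{V_1}\,K_r^{-\beta/2}$ for $r\ge2$. The levels are independent and $J_r\ge n_r$, so $(\mathrm{Var}_\beta)$ gives
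\begin{equation}\label{eq:mse}
\MSE(\theta)\le\Vb(\theta)+\mu(K,R)^2,\qquad\text{where}\quad \Vb(\theta):=\sum_{r=1}^R\frac{s_r^2}{n_r}.
\end{equation}

\begin{remark}
The choice of $\Delta Y_{2N}$ plays no role in our proof. In \cite{BCLPT} it is the antithetic level $\frac12(P+Q)$, where $P=Y_{2N}-Y_N$, $Q=Y_{2N}-Y_N'$, and $Y_N'$ is built like $Y_N$ from $U_{N+1},\dots,U_{2N}$. The variables $P$ and $Q$ have the same law, and $Y_N,Y_N'$ are i.i.d.\ given $X$. The parallelogram law therefore gives the identity of \cite{BCLPT}, Theorem 1:
\[
\Var[P]-\Var\big[\tfrac12(P+Q)\big]=\tfrac14\Var[Y_N'-Y_N]=\tfrac12\E\big[\Var[Y_N\mid X]\big].
\]
The gain is positive exactly when $Y_N$ is not a.s.\ a function of $X$. We claim no novelty here: this is in substance the symmetry argument that Liang et al.\ (\cite{LLSZ}, Remark 1) give for $f(x)=(x-u)^+$.
\end{remark}

\subsection{The generating polynomial of the weights}

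\begin{lemma}\label{lem:weights}
Let $\Lambda:=\prod_{r\ge1}\frac{1+\rho^r}{1-\rho^r}<\infty$. For every $R$, the ML2R weights satisfy
\[
\sum_{j=1}^R|w_j|\le\Lambda
\qquad\text{and}\qquad
\sum_{j=1}^R|w_j|\,\rho^{R(j-1)}\le\Lambda\,\rho^{R(R-1)/2}.
\]
\end{lemma}

\begin{proof}
By (\ref{eq:vdm}), the polynomial $\sum_jw_jz^{j-1}$ equals $1$ at $z=1$ and vanishes at $\rho,\dots,\rho^{R-1}$. This determines it, and shows that its coefficients alternate in sign:
\begin{equation}\label{eq:poly}
\sum_{j=1}^Rw_jz^{j-1}=\prod_{r=1}^{R-1}\frac{z-\rho^r}{1-\rho^r},
\qquad
\sum_{j=1}^R|w_j|z^{j-1}=\prod_{r=1}^{R-1}\frac{z+\rho^r}{1-\rho^r}.
\end{equation}
In the second identity take $z=1$, and then $z=\rho^R$, using $\rho^R+\rho^r=\rho^r(1+\rho^{R-r})$.
\end{proof}

\section{Cost and accuracy of the optimized parameters}

In this section we restate the two parametrizations of \cite{BCLPT} in terms of $\Vb$, and then prove the main theorem.

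\subsection{Closed-form and optimized parameters}

Fix $\uK\in\N$. Table \ref{tab} defines a proxy $m(K,R)$ for $|\mu(K,R)|$, a depth $R(\eps)$ and a number $a$. As in \cite{BCLPT}, the formulas presuppose that $c_1\ne0$ in the standard case, and that $\eps>0$ is such that $R(\eps)$ is a positive integer.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{2}
\begin{tabular}{c|c|c}
 & Weighted (ML2R) & Standard (MLMC)\\\hline
$m(K,R)$ & $\tilde c^{\,R}K^{-\alpha R}\rho^{R(R-1)/2}$ & $|c_1|\,K_R^{-\alpha}$\\\hline
$R(\eps)$ & $\Big\lceil b+\sqrt{b^2+\frac2\alpha\log_2\frac{\sqrt{1+4\alpha}}{\eps}}\Big\rceil$
 & $\Big\lceil1+\log_2\frac{|c_1|^{1/\alpha}}{\uK}+\frac1\alpha\log_2\frac{\sqrt{1+2\alpha}}{\eps}\Big\rceil$\\\hline
$a$ & $\alpha R(\eps)$ & $\alpha$
\end{tabular}
\caption{Bias proxy and closed-form depth. Here $b=\frac12+\log_2(\tilde c^{1/\alpha}/\uK)$.}
\label{tab}
\end{table}

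\begin{definition}[\cite{BCLPT}, Table 1]\label{def:closed}
The closed-form parameter $\theta_\eps$ has depth $R(\eps)$ and allocation $q_r\propto s_r(\uK,R(\eps))\,2^{-(r-1)/2}$. Its component $K(\eps)$ is the least positive multiple of $\uK$ satisfying the first relation below, and $J(\eps)$ is determined by the second:\footnote{Table 1 of \cite{BCLPT} also gives a second expression for $J(\eps)$. It agrees with this one when $K(\eps)=\uK$ and is at least as large otherwise. We only use an upper bound on $\Vb(\theta_\eps)$, so either expression may be taken.}
\begin{equation}\label{eq:split}
m(K(\eps),R(\eps))^2\le\frac{\eps^2}{1+2a},\qquad \Vb(\theta_\eps)=\frac{2a\,\eps^2}{1+2a}.
\end{equation}
\end{definition}

\begin{definition}[\cite{BCLPT}, Table 2]\label{def:opt}
Let $R_-(\eps)\in\{1,\dots,R(\eps)\}$ tend to infinity as $\eps\to0$. Call $(K,R)$ \emph{admissible} if $R_-(\eps)\le R\le R(\eps)$ and $m(K,R)<\eps$. The optimized parameter $\theta^*_\eps$ uses an admissible pair $(K^*,R^*)$ that minimizes
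\[
\Phi(K,R):=\frac{S(K,R)^2}{\eps^2-m(K,R)^2},\qquad S(K,R):=\sum_{r=1}^Rs_r\sqrt{\tau+K_r}.
\]
Its allocation is $q_r\propto s_r/\sqrt{\tau+K_r}$, and $J^*$ is determined by
\begin{equation}\label{eq:sat}
\Vb(\theta^*_\eps)=\eps^2-m(K^*,R^*)^2 .
\end{equation}
\end{definition}

A minimizer exists, because $(K(\eps),R(\eps))$ is admissible by (\ref{eq:split}) and $\Phi(K,R)\ge\bar\sigma^2K/\eps^2$. Minimizing first in $K$ and then in $R$, as in \cite{BCLPT}, gives such a pair.

\subsection{Comparison of costs and control of the error}

\begin{theorem}\label{thm:main}
Let $\tau\ge0$.
\begin{enumerate}
\item[(a)] For both estimators and every $\eps$, we have $\Cost_\tau(\theta^*_\eps)\le\Cost_\tau(\theta_\eps)$.
\item[(b)] In the standard MLMC case, under $(\mathrm{Var}_\beta)$ and $(\mathrm{WE}_{\alpha,1})$, we have $\limsup_{\eps\to0}\eps^{-2}\MSE(\theta^*_\eps)\le1$.
\item[(c)] In the ML2R case, assume $(\mathrm{Var}_\beta)$ and $(\mathrm{WE}_\alpha)$ with $B:=\sup_{R,N}|\eta_R(N)|<\infty$. Then $\MSE(\theta^*_\eps)\le\eps^2$ for every sufficiently small $\eps$, except possibly when the following three conditions hold together:
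\begin{equation}\label{eq:exception}
\tilde c\le1,\qquad K^*=1,\qquad \E[Y_1]\ne I+\sum_{r\ge1}c_r .
\end{equation}
\end{enumerate}
\end{theorem}

The series in (\ref{eq:exception}) converges absolutely, since $\tilde c_\infty<\tilde c\le1$.

\begin{proof}
(a) For any $\theta$, the Cauchy-Schwarz inequality gives $S(K,R)^2\le\Cost_\tau(\theta)\,\Vb(\theta)$, with equality when $q_r\propto s_r/\sqrt{\tau+K_r}$. Hence $\Cost_\tau(\theta^*_\eps)=\Phi(K^*,R^*)$ by (\ref{eq:sat}). By (\ref{eq:split}) we have $\Vb(\theta_\eps)\le\eps^2-m(K(\eps),R(\eps))^2$, and so
\[
\Cost_\tau(\theta_\eps)\ge\Phi(K(\eps),R(\eps))\ge\Phi(K^*,R^*)=\Cost_\tau(\theta^*_\eps).
\]

For the other two claims, write $K,R,m,\mu$ for the values attached to $\theta^*_\eps$. Then $m<\eps$, and $R\ge R_-(\eps)\to\infty$ as $\eps\to0$. By (\ref{eq:mse}) and (\ref{eq:sat}),
\begin{equation}\label{eq:key}
\MSE(\theta^*_\eps)\le\eps^2-m^2+\mu^2 .
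\end{equation}

(b) Here $\mu=(c_1+\eta_1(K_R))K_R^{-\alpha}$ and $K_R\to\infty$. Thus $\mu^2=(1+o(1))m^2$, and (\ref{eq:key}) gives the claim.

(c) By (\ref{eq:key}) it suffices to show $|\mu|\le m$. Insert (\ref{eq:WE}) into the definition of $\mu$. The terms in $c_1,\dots,c_{R-1}$ cancel by (\ref{eq:vdm}). With $e_R(N):=c_R+\eta_R(N)$, what is left is
\[
\mu=K^{-\alpha R}\sum_{j=1}^Rw_j\,\rho^{R(j-1)}e_R(K_j).
\]
Lemma \ref{lem:weights} therefore gives
\begin{equation}\label{eq:bias}
|\mu|\le m\,\Lambda\,\tilde c^{-R}\sup_{N\ge K}|e_R(N)| .
\end{equation}
It remains to see that the supremum is $o(\tilde c^{\,R})$, uniformly in $K$. Note that $|c_r|=O(\lambda^r)$ for some $\lambda\in(0,\tilde c)$.

If $\tilde c>1$, the supremum is at most $|c_R|+B=o(\tilde c^{\,R})$.

If $\tilde c\le1$, then $\E[Y_N]=I+\sum_{r\ge1}c_rN^{-\alpha r}$ for every $N\ge K$. For $N\ge2$ this follows by letting the order tend to infinity in (\ref{eq:WE}), since $B<\infty$. For $N=K=1$ it holds because (\ref{eq:exception}) is excluded. Comparing with (\ref{eq:WE}) gives $e_R(N)=\sum_{r\ge R}c_rN^{-\alpha(r-R)}$. As $\lambda<1$, the supremum is at most $\sum_{r\ge R}|c_r|=O(\lambda^R)=o(\tilde c^{\,R})$.
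\end{proof}

\begin{remark}
The hypothesis $B<\infty$ forces $(c_r)$ to be bounded, because $c_R=\eta_{R-1}(1)-\eta_R(1)$. By (\ref{eq:bias}), the conclusion of (c) also holds, with no exception, if $B<\infty$ is replaced by $\sup_N|\eta_R(N)|=o(\tilde c^{\,R})$. This allows geometrically growing coefficients.
\end{remark}

\subsection{Asymptotic complexity for arbitrary $\tau$}

The complexity bounds of \cite{LP} concern $\Cost_0(\theta_\eps)$. They pass to $\Cost_\tau(\theta^*_\eps)$ at once, since $K_r\ge1$ gives $\Cost_\tau\le(1+\tau)\Cost_0$. Lemma \ref{lem:weights} also recovers the sharper constant of \cite{BCLPT}, Theorem 4. Put
\[
u_1:=\bar\sigma,\qquad u_r:=\sqrt{V_1}\,\uK^{-\beta/2}2^{-(1+\beta)(r-1)/2}\ \ (r\ge2),\qquad
d_\infty:=\uK\,\frac{\sum_{r\ge1}2^{r-1}u_r}{\sum_{r\ge1}u_r},
\]
so that $d_\infty=\infty$ exactly when $\beta\le1$.

\begin{corollary}
As $\eps\to0$, we have $\Cost_\tau(\theta^*_\eps)\le\Cost_\tau(\theta_\eps)\le\big(1+\tau/d_\infty+o(1)\big)\,\Cost_0(\theta_\eps)$.
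\end{corollary}

\begin{proof}
For $\theta_\eps$ we have $\Cost_\tau/\Cost_0=1+\tau/\sum_rq_rK_r$, with $q_r\propto|A_r|u_r$ and $K_r\ge\uK2^{r-1}$. In the ML2R case, Lemma \ref{lem:weights} gives $|A_r|\le\Lambda$ and $|w_j|\le\Lambda\rho^{R(R+1-2j)/2}$. Hence $A_r=1-\sum_{j<r}w_j\to1$ for fixed $r$ as $R\to\infty$. In the standard case $A_r=1$. Dominated convergence for $\sum_r|A_r|u_r$ and Fatou's lemma for $\sum_r2^{r-1}|A_r|u_r$ now give $\liminf_{\eps\to0}\sum_rq_rK_r\ge d_\infty$.
\end{proof}

\section{The excluded configuration}

This section shows that the exception in Theorem \ref{thm:main}(c) cannot be dropped. It is not used in the proof above. The example rests on a technical lemma proved in Appendix \ref{apx}.

\begin{proposition}\label{prop:counter}
There is a nested problem satisfying the hypotheses of Theorem \ref{thm:main}(c) for which
\[
\limsup_{\eps\to0}\eps^{-2}\MSE(\theta^*_\eps)=\infty .
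\]
\end{proposition}

\begin{proof}
Take the problem of Lemma \ref{lem:example}, with antithetic or standard levels. There $I=0$, $Y_1=1$, and $Y_N=0$ a.s.\ for $N\ge2$. Thus $(\mathrm{WE}_\alpha)$ holds with all $c_r=0$ and $B=1$. All levels are a.s.\ constant, so $(\mathrm{Var}_\beta)$ holds with any constants. Choose
\[
\alpha=1,\quad\beta=3,\quad\tau=0,\quad\uK=1,\quad\tilde c=\tfrac12,\quad\bar\sigma=1,\quad\sqrt{V_1}=\tfrac1{4\Lambda},
\qquad \eps=\sqrt5\;2^{-n(n+1)/2}\quad(n\in\N).
\]
Table \ref{tab} gives $R(\eps)=n$ and $m(1,n)=\eps/\sqrt5$, so $(1,n)$ is admissible. Since $|A_r|\le\Lambda$,
\[
S(1,n)=1+\sqrt{V_1}\sum_{r=2}^n|A_r|\,2^{-(r-1)}\le\frac54,
\qquad\text{whence}\qquad \Phi(1,n)\le\frac{125}{64\,\eps^2}<\frac2{\eps^2}.
\]
Every admissible pair with $K\ge2$ has $\Phi\ge2/\eps^2$. Therefore $K^*=1$, and the bias equals $w_1$. Setting $z=0$ in (\ref{eq:poly}) and using $R^*\le n$, we get
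\[
|w_1|\ge2^{-R^*(R^*-1)/2}\ge2^{-n(n-1)/2}=2^n\eps/\sqrt5 .
\]
So $\eps^{-2}\MSE(\theta^*_\eps)\ge4^n/5$ along this sequence.
\end{proof}

\begin{remark}
The argument of \cite{BCLPT} misses this case because it writes the bias as a multiple of $c_R$ with a bounded relative remainder (Proposition 5 there). A bound on $\eta_R$ does not bound $\eta_R/c_R$. Since the only constraint on $\tilde c$ is $\tilde c>\tilde c_\infty$, a user can always avoid (\ref{eq:exception}) by taking $\tilde c>1$.
\end{remark}

\appendix
\section{Technical lemma for Proposition \ref{prop:counter}}\label{apx}

\begin{lemma}\label{lem:example}
Let $X$ be uniform on $[0,1]$, let $F(x,u)=u$, and let $U=\sum_{k\ge2}\xi_k/k!$, where the digits $\xi_k$ are independent and uniform on $\{0,1\}$. Let $f$ be the indicator function of the compact set $C=\{\sum_{k\ge2}x_k/k!:x_k\in\{0,1\}\}$. Then $I=0$, $Y_1=1$, and $Y_N=0$ a.s.\ for every $N\ge2$.
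\end{lemma}

\begin{proof}
We first show, by Fourier's argument for the irrationality of $e$, that a bounded sequence of integers with $\sum_{k\ge2}a_k/k!=0$ is eventually zero. The numbers $t_n:=n!\sum_{k>n}a_k/k!$ are integers, and $|t_n|\le\sup_k|a_k|/n$. So for large $n$ we have $t_n=0$, and $a_{n+1}=(n+1)t_n-t_{n+1}=0$.

Since $U\in C$, we have $Y_1=1$. Suppose that the average of $U_1,\dots,U_N$ is a point of $C$ with digits $x_k$. Take for $a_k$ the sum of the $k$-th digits of $U_1,\dots,U_N$, minus $Nx_k$. It follows that these $N$ digits coincide for all large $k$, an event of probability zero when $N\ge2$. Finally, if $L=\frac12\sum_{k\ge2}1/k!$ were a point of $C$ with digits $x_k$, the odd integers $a_k=1-2x_k$ would eventually vanish. Hence $L\notin C$ and $I=0$.
\end{proof}

\end{document}
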